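# Learning dynamics of bounded extremum seeking beyond averaging

Claude

*Autonomous unpublished manuscript*

### An exact averaged gradient and the critical growth of curvature

**Abstract.** We study multidimensional extremum seeking with two bounded vector fields of positive Lie bracket, driven by sinusoidal dithers in quadrature with $N\ge2$ frequencies. By continuing the dithers to complex time, we write the learning dynamics as an averaged gradient without remainder, at any frequency. We then ask how much curvature the descent tolerates. Let $\|\nabla^2F\|\le L(1+|\nabla F|)^\beta$, with no convexity assumed. For $\beta<2/N$, every tuning descends wherever the gradient is large enough. For $\beta\le2/N$, one sufficiently high frequency brings all solutions close to the minimizer, provided that $F$ is coercive, has one critical point, and has gradient bounded away from zero at infinity. The exponent is sharp for the scheme with cosine–sine pairs of frequencies $1,\dots,N$, where $N\ge3$ is odd: for each $\beta>2/N$ there is such an objective on which some solution diverges at every rational frequency. For the usual scheme with frequencies $1,\dots,n$, one per coordinate, and $n\ge5$, the critical exponent lies between $2/n$ and $4/(n-2)$.

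## 1 Introduction

Extremum seeking (ES) minimizes a function $F$ that can be measured but is otherwise unknown. The input is excited by dither signals, and their interaction with the measurement produces a net motion, the *learning dynamics* (LD). A widely used version has bounded update rates [5]:

$$\dot x_l=\sqrt{\nu_l\omega}\,\cos\big(\nu_l\omega t+kF(x)\big),\qquad l=1,\dots,n. \tag{1}$$

Most of the theory rests on averaging [2–6]. It yields local or semi-global statements, in which the required time-scale separation depends on the initial conditions. Explicit frequency bounds for quadratic maps of one or two variables are given in [8, 9]. Abdelgalil and Poveda [7] prove global practical stability at high frequency, for objectives with bounded Hessian and under further conditions on the gradient. Karafyllis and Krstić [10] study the periodic solutions of a scalar scheme without averaging theorems. The smoothing of non-convex objectives in averaged models is treated in [11, 12].

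Wildhagen, Michalowsky, Feiling and Ebenbauer [1] asked what the LD are at a *given* frequency, and when they lead to the minimizer of a non-convex objective. For scalar and sequential dithers, they found a gradient average weighted by a state-transition matrix, up to a remainder. For (1), such a perturbative description cannot hold globally. Once $k|\nabla F|$ is large compared with $\sqrt\omega$, the feedback acts faster than the dither. If the gradient is unbounded, this happens at every frequency.

This paper treats all slopes at once, for simultaneous sinusoidal dithers and bounded vector fields. It makes three contributions.

First, we give an averaged-gradient formula of the kind sought in [1] that is exact in any dimension and at any frequency (Theorem 1).

Second, we prove a descent estimate that needs neither convexity nor a separation of time scales (Theorems 2 and 3). With $N$ frequencies, it allows the curvature to grow like the power $2/N$ of the gradient. It also tolerates ripples of small height and arbitrary steepness.

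Third, we show that the dependence on $N$ is real (Theorem 4). For the two schemes named in the abstract, faster growth of the curvature can drive ES uphill forever, although the gradient flow converges globally. Raising the frequency does not prevent this. For cosine–sine pairs with frequencies $1,\dots,N$ and odd $N\ge3$, the threshold is exactly $2/N$.

Section 2 collects the tools, Section 3 states the results, Section 4 gives examples, and Section 5 summarizes. The proofs are in the Appendix.

## 2 Preliminaries and Methods

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $U^*$ for the conjugate transpose, and $e_l$ for the unit vectors. A function is *coercive* if it tends to $+\infty$ as $|x|\to\infty$. Arguments of nonvanishing complex functions are chosen continuously, and $\Delta$ denotes the increment along an interval or path. We put $[g_1,g_2]=g_1g_2'-g_2g_1'$.

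### 2.2 State-Transition Matrix

Let $\Phi(s,\sigma)$ be the state-transition matrix (STM) of $v'=A(s)v$. If $A$ is integrable on $[0,\infty)$, then $\Phi(\infty,\sigma)$ exists. If $\Phi_0$ belongs to $A_0$, and both $\int\|A\|$ and $\int\|A_0\|$ are at most $M$, variation of constants gives

$$\|\Phi-\Phi_0\|\le e^{2M}\int\|A-A_0\|. \tag{2}$$

### 2.3 Exponential Sums

Let $q(\tau)=\sum_{l=1}^N\alpha_le^{i\nu_l\tau}\not\equiv0$, with $0<\nu_1<\dots<\nu_N$. By the Vandermonde determinant, each zero of $q$ has order at most $N-1$.

Suppose $q(A)q(B)\ne0$. Let the path $\Gamma$ follow $[A,B]$ and pass above the real zeros on small semicircles. Then

$$\Delta_\Gamma\arg q\ge\nu_1(B-A)-2\pi N. \tag{3}$$

This is a classical count [13], related to the mean motion problem [14]. To see it, apply the argument principle between $\Gamma$ and a horizontal segment at height $s\to\infty$. Along that segment, $\arg q$ increases by at least $\nu_1(B-A)+o(1)$. On each vertical side, a suitable real projection of $q$ is a nontrivial combination of $N$ real exponentials. It has at most $N-1$ zeros, so $\arg q$ changes by at most $\pi N$. Zeros on the vertical sides are avoided by perturbing $A$ and $B$.

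## 3 Main Results

### 3.1 Exact Learning Dynamics

We consider

$$\dot x=a\omega\sum_{j=1}^2g_j\big(kF(x)+kd(t)\big)\,u_j(\omega t),\qquad x\in\mathbb R^n. \tag{4}$$

The amplitude $a$, gain $k$ and frequency $\omega$ are arbitrary positive numbers, together called a *tuning*. The continuous function $d$ is a measurement error. A ripple $F_1$ added to the objective is covered by $d(t)=F_1(x(t))$. We assume the following.

- **A1:** $g_1,g_2\in C^1(\mathbb R)$ are bounded, have bounded derivatives, and satisfy $\inf[g_1,g_2]>0$.
- **A2:** $U:=u_2+iu_1=\sum_{l=1}^NU_le^{i\nu_l\tau}$, with $U_l\in\mathbb C^n$, $N\ge2$, and real $0<\nu_1<\dots<\nu_N$.
- **A3:** $p^\top U\not\equiv0$ for every $p\in\mathbb R^n\setminus\{0\}$.

Some $U_l$ may vanish, so a single frequency is included. Put $G=g_2-ig_1$ and $\varphi=\arg G$. Since $\operatorname{Im}(G'\bar G)=[g_1,g_2]$, A1 gives $\inf|G|>0$ and $\kappa_0\le\varphi'\le\kappa_1$ with positive constants $\kappa_0,\kappa_1$.

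Two schemes with $G(v)=e^{iv}$ are of particular interest.

- The *standard scheme* has $N=n$ and $U_l=\sqrt{\nu_l}\,e_l$. For $a=\omega^{-1/2}$ it is (1).
- The *paired scheme* has $n=2N$ and $U_l=\sqrt{\nu_l}\,(e_{2l-1}-ie_{2l})$. Each frequency drives one coordinate by a cosine and another by a sine.

With $\tau=\omega t$, $z=x/a$, $f(z)=kF(az)$ and $h(\tau)=kd(t)$, system (4) becomes

$$z'=\operatorname{Re}\big(G(f(z)+h)\,U(\tau)\big). \tag{5}$$

The speed is bounded, so solutions exist for all time.

In [1], the oscillation is removed by sampling. We remove it by moving to imaginary time, where the dither decays. Define $\xi(\tau,s)$ for $s\ge0$ by

$$\partial_s\xi=\operatorname{Re}\big(iG(f(\xi))\,U(\tau+is)\big),\qquad \xi(\tau,0)=z(\tau), \tag{6}$$

and put $y(\tau)=\xi(\tau,\infty)$. Then $|\xi-z|\le R_0:=\sup|G|\sum_l|U_l|/\nu_l$. Thus $y$ stays within one dither amplitude of the state, and we take its motion as the LD.

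**Theorem 1.** Suppose that A1 and A2 hold and $f\in C^1$. For each $\tau$, the map $z\mapsto y$ is a diffeomorphism. Let $\Phi$ be the STM of the variational equation of (6), and put

$$W=\operatorname{Im}\Big((G'\bar G)(f(\xi))\;U(\tau+is)U(\tau+is)^*\Big).$$

Along every solution of (5),

$$y'=-\int_0^\infty\Phi(\infty,s)\,W\,\nabla f(\xi(\tau,s))\,ds+\Phi(\infty,0)D_0, \tag{7}$$

where $D_0=\operatorname{Re}\big((G(f(z)+h)-G(f(z)))U(\tau)\big)$ vanishes for exact measurements. For all $p\in\mathbb R^n$,

$$p^\top Wp=[g_1,g_2](f(\xi))\,|p^\top U(\tau+is)|^2\ge0. \tag{8}$$

The proof is in Appendix 6.1.

**Remark 1.** Writing a commutation defect as an integral of transported Lie brackets is a known principle; see [15]. The point here is that A2 provides a surface of integration on which the weight (8) has one sign.

### 3.2 Descent at Every Frequency

Put $\gamma=2/N$, and fix $0\le\delta<\pi/(2N\kappa_1)$. The constants in the next two theorems depend only on $g_1,g_2,U$ and $\delta$.

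**Theorem 2.** Suppose that A1–A3 hold. There are $c,C>0$ with the following property. Let $f\in C^2$, let $z$ solve (5), and put $z_0=z(\tau_0)$, $\lambda=|\nabla f(z_0)|$ and $\ell=\min\{1,\lambda\}$. Assume that $\lambda>0$ and

$$\sup_{|z-z_0|\le C}\|\nabla^2f(z)\|\le c\min\{\lambda,\lambda^\gamma\},\qquad |h|\le\min\{c\lambda,\delta\}.$$

Then there is $T\in[c,C/\ell]$ such that

$$f(z(\tau_0+T))\le f(z_0)-\ell .$$

On $[\tau_0,\tau_0+T]$, one has $|z-z_0|\le C$ and $f(z)\le f(z_0)+C\ell$.

The proof is in Appendix 6.2. On moderate slopes, descent follows from (7). On steep slopes, the phase $\varphi(f)$ locks to $\pi/2-\arg(\nabla f^\top U)$ and is pulled down because of (3). The difficulty is that $\nabla f^\top U$ can vanish to high order. There the lock is lost and the phase can slip upward. The exponent $2/N$ limits the number of slips.

For a global statement, we return to the original variables and assume

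$$F\in C^2,\qquad\|\nabla^2F\|\le L(1+|\nabla F|)^\beta\quad\text{on }\mathbb R^n, \tag{9}$$

with $L>0$ and $\beta\ge0$. The case $\beta=0$ is a bounded Hessian, and $\beta=1$ is the relaxed smoothness of [16].

**Theorem 3.** Suppose that A1–A3 hold. There are $c_1,C_1>0$ with the following property. Let (9) hold with $\beta\le2/N$, take any tuning, and let $r>0$ satisfy

$$ka^2L(1+r)^\beta\le c_1\min\{kar,(kar)^\gamma\},\qquad k|d|\le\min\{c_1kar,\delta\}. \tag{10}$$

Put $E=\sup\{F(x):|\nabla F(x)|\le r\}$. Then every solution of (4) satisfies, for $t\ge0$,

$$F(x(t))\le\max\Big\{E+C_1ar,\ \ F(x(0))+\frac{C_1-c_1\min\{1,(kar)^2\}\,\omega t}{k}\Big\}. \tag{11}$$

For coercive $F$, this has two consequences.

1. Let $\beta<2/N$, let $|\nabla F(x)|\to\infty$ as $|x|\to\infty$, and let $k|d|\le\delta$. Then for **every** tuning there is a bounded set in which all solutions eventually stay.
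2. Let $F$ have exactly one critical point and satisfy $\liminf_{|x|\to\infty}|\nabla F|>0$. Fix $k$, and let $d=0$ and $a=\omega^{-1/2}$. For each neighborhood of the minimizer there is $\omega_0$ such that, for $\omega\ge\omega_0$, **all** solutions eventually stay in that neighborhood.

The proof is in Appendix 6.3.

### 3.3 Divergence Above the Critical Exponent

**Theorem 4.** Let $m\ge2$ be even, $\nu_l=l$ and $d=0$. Consider the paired scheme with $N=m+1$, or the standard scheme with $n\ge2m+1$. There is a smooth, strictly convex, coercive $F_0>0$ with bounded Hessian such that the following holds.

For every $\beta>2/(m+1)$, every $\varepsilon\in(0,1)$ and every countable set of tunings, there is a smooth $F$ which satisfies (9) and

$$|F-F_0|\le\varepsilon F_0,\qquad|\nabla F-\nabla F_0|\le\varepsilon|\nabla F_0|, \tag{12}$$

and for which each of these tunings has a solution with $F(x(t))\to\infty$.

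The proof is in Appendix 6.4. By (12), $F$ meets every hypothesis of part 2 of Theorem 3 except the bound on $\beta$. Taking all rational $\omega$, we see that the conclusion of that part fails.

Call the supremum of the $\beta$ for which that conclusion holds for all such objectives the *critical exponent*. For $\nu_l=l$, we obtain the following.

- For the paired scheme with odd $N\ge3$, the critical exponent is exactly $2/N$.
- For the standard scheme with $n\ge5$, it lies between $2/n$ and $4/(n-2)$. Here we take the largest even $m\le(n-1)/2$.

In particular, $\beta=0$ is the only exponent that is admissible in every dimension.

**Remark 2.** Theorem 4 provides one diverging solution per tuning, on a specially constructed objective. It does not say that divergence is typical.

## 4 Examples

**Example 1.** Let $F$ be $|x|^2/2$ plus any smooth compactly supported function. This is a multidimensional version of the non-convex test function in [1]. By Theorem 3, the solutions are globally ultimately bounded at every frequency, however deep the local minima are.

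If instead the measured objective is $|x|^2/2$ plus a continuous ripple of height at most $d_0\le\delta/k$, we treat the ripple as the error $d$. For $ka^2\le c_1$, condition (10) holds with $r=\max\{a,d_0/a\}/c_1$. All solutions then end within $O(a+d_0/a)$ of the origin, however many local minima the ripple creates.

**Example 2.** Assumption A2 cannot be replaced by stability of the averaged system. Let $G(v)=e^{iv}$ and

$$U=\big(\cos\tau+\tfrac i4\sin\tau,\ \ \tfrac14\cos3\tau+i\sin3\tau\big)^\top .$$

The Lie bracket system is $z'=-\operatorname{diag}(\frac18,\frac1{24})\nabla f$. The sum $q$ of the two components has $\operatorname{Re}q=\cos\tau\,(\frac14+\cos^2\tau)$ and $q(\pi/2)=-q(3\pi/2)=-\frac34i$. It therefore winds once clockwise around the origin.

For $F=(x_1+x_2)^2$, the angle $\theta=f+\arg q$ obeys

$$\theta'=(\arg q)'+2ka^2(z_1+z_2)|q|\cos\theta .$$

While $z_1+z_2$ is large, $\theta$ cannot cross a multiple of $2\pi$ downward. Hence $f(z(\tau))\ge f(z(0))+\tau-\text{const}$. For every tuning, all solutions with $x_1(0)+x_2(0)$ large enough diverge.

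## 5 Summary

For bounded ES with sinusoidal dithers in quadrature, the LD are an exact averaged gradient. The descent predicted by averaging persists on arbitrarily steep slopes when the curvature grows more slowly than the power $2/N$ of the gradient. This exponent is sharp for the paired scheme with frequencies $1,\dots,N$ and odd $N\ge3$.

The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. The exact exponent of the standard scheme remains open. The sequential dithers and unbounded vector fields of [1] are not covered.

## 6 Appendix

### 6.1 Proof of Theorem 1

The substitution $\sigma=1-e^{-\nu_1s}$ turns (6) into an equation on $[0,1]$. Its right-hand side is bounded, continuous, and continuously differentiable in $(\tau,\xi)$. Hence $z\mapsto y$ is a diffeomorphism, and $\partial_\tau\xi\to y'$ as $s\to\infty$.

Regard $V=\operatorname{Re}(GU)$ and $\tilde V=\operatorname{Re}(iGU)$ as functions of $(\tau,s,\xi)$. Since $U$ is holomorphic, $\partial_sV=\partial_\tau\tilde V$. The defect $D=\partial_\tau\xi-V$ therefore satisfies

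$$\partial_sD=\tilde V_\xi D+\tilde V_\xi V-V_\xi\tilde V .$$

With $q=\nabla f^\top U$, the last two terms equal

$$\operatorname{Re}(G'U)\operatorname{Im}(Gq)-\operatorname{Im}(G'U)\operatorname{Re}(Gq)=-W\nabla f .$$

We have $D=D_0$ at $s=0$, and $D\to y'$ as $s\to\infty$. Variation of constants gives (7). Formula (8) follows from $\operatorname{Im}(G'\bar G)=[g_1,g_2]$. ∎

### 6.2 Proof of Theorem 2

Shift time so that $\tau_0=0$, which only changes the phases of the $U_l$. Put $p=\nabla f(z_0)$ and $q=p^\top U/\lambda$. By A3, the coefficient vector of $q$ lies in a fixed compact subset of $\mathbb C^N\setminus\{0\}$. We treat steep and moderate slopes separately.

**1) Steep slopes.** The phase $\phi=\varphi(f(z))$ satisfies

$$\phi'=\kappa(\tau)\operatorname{Re}\big(e^{i(\phi+\tilde h)}(\lambda q+R)\big),\qquad R=(\nabla f(z)-p)^\top U. \tag{13}$$

Here $\kappa=\varphi'(f)|G(f+h)|$ lies between two positive constants, and $|\tilde h|\le\kappa_1\delta<\pi/(2N)$.

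Let $T=(10\pi N+\kappa_1)/\nu_1$. For large $C$, the solution stays within distance $C$ of $z_0$ on $[0,T]$. There, $|R|$ and $|R'|$ are at most a constant times $c\lambda^\gamma$. Lemma 1 below gives $\Lambda\ge1$ such that, for $\lambda\ge\Lambda$ and small $c$,

$$\phi(\tau)-\phi(0)\le10\pi N-\nu_1\tau .$$

Thus $f$ rises by at most $10\pi N/\kappa_0$, and it has fallen by at least $1$ at time $T$.

**2) Moderate slopes.** Let $\lambda\le\Lambda$ and $\epsilon=cC\le1$, with $C\ge1$. Then $|h|\le\epsilon\lambda$, and $|\nabla f-p|\le\epsilon\lambda$ on the ball. As long as $|z-z_0|\le C-R_0$, the curve $\xi$ stays in the ball.

The variational matrix of (6) is $v(s)\nabla f(\xi)^\top$, where $v=\operatorname{Re}(iG'U)$ has uniformly bounded $\int|v|\,ds$. Let $\Phi_0$ be the STM of $vp^\top$. By (2), $\|\Phi-\Phi_0\|=O(\epsilon)$. Moreover,

$$p^\top\Phi_0(\infty,s)=\exp\Big(\int_s^\infty p^\top v\Big)\,p^\top ,$$

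and the scalar factor is bounded below by a positive constant. The functions $e^{-\nu_ls}$ are linearly independent, so $\int_0^\infty|q(\tau+is)|^2ds$ has a uniform positive lower bound as well. Now (7) and (8) give

$$p^\top y'\le-2\mu\lambda^2+K\epsilon\lambda^2,\qquad|y'|\le K\lambda,$$

with $\mu,K>0$ independent of $c$ and $C$.

Put $T_2=(2R_0+2)/\mu$ and $T=T_2/\ell$. Choose $C>3R_0+K\Lambda T_2$. Since $\lambda T\le\Lambda T_2$, the bound $|z-z_0|<C-R_0$ persists on $[0,T]$. Then choose $c$ with $K\epsilon\le\mu$ and $\epsilon C\le1$. We obtain

$$f(z(\tau))-f(z_0)\le p^\top(z(\tau)-z_0)+\lambda\le\lambda(2R_0+1-\mu\lambda\tau).$$

This is at most $(2R_0+1)\Lambda\ell$ throughout, and at most $-\ell$ at $\tau=T$. Taking $C$ large enough for both parts, and then $c$ small, completes the proof. ∎

### 6.3 Proof of Theorem 3

Take $c$ and $C>1$ from Theorem 2. Put $c_1=\min\{c/2,1/(2C^2)\}$, $\lambda_*=kar$ and $\ell_*=\min\{1,\lambda_*\}$. Since $\beta\le\gamma\le1$, condition (10) remains true when $r$ is increased.

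Let $\lambda=|\nabla f(z_0)|\ge\lambda_*$. Wherever $|\nabla f|\le2\lambda$, (9) and (10) give $\|\nabla^2f\|\le2c_1\min\{\lambda,\lambda^\gamma\}$. By continuity along rays, $|\nabla f|\le(1+1/C)\lambda$ on the ball of radius $C$ about $z_0$. So Theorem 2 applies at $z_0$.

Apply it repeatedly while $|\nabla f(z)|\ge\lambda_*$. We obtain times $\tau_j$, which do not accumulate, and values $f_j,\ell_j$ with

$$f_{j+1}\le f_j-\ell_j,\qquad C\ell_{j+1}\le(C+1)\ell_j,\qquad\tau_{j+1}-\tau_j\le C\ell_j/\ell_*^2 .$$

Fix $\tau$. If $|\nabla f(z)|>\lambda_*$ on $[0,\tau]$, summation gives

$$f(z(\tau))\le f(z(0))+C+1-\ell_*^2\tau/C .$$

Otherwise, let $\sigma\le\tau$ be the last time with $|\nabla f(z)|\le\lambda_*$, so that $f(z(\sigma))\le kE$. If $\sigma<\tau$, the gradient at $\sigma$ has norm $\lambda_*$, and we start the steps there. Since $f_j+C\ell_j$ is nonincreasing, $f(z(\tau))\le kE+C\ell_*$. This proves (11) with $C_1=C+1$.

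In part 1, (10) holds for large $r$, and $E$ is finite. In part 2, it holds with $r=2La/c_1$ for small $a$, and $E\to\min F$ as $a\to0$. ∎

### 6.4 Proof of Theorem 4

We find a slope on which the phase lock weakens periodically. Each time it does, the solution meets a small bump that makes the phase turn upward many times.

**1) Reduction.** There are real linear functionals $X,Y,\Sigma$ whose complex-linear extensions satisfy

$$X(U)=e^{i\nu\tau},\qquad Y(U)=-i\chi(\tau)e^{i\nu\tau},\qquad\Sigma(U)=\rho(\tau)e^{i\nu\tau},$$

with the following data.

| Scheme | $\nu$ | $\chi$ | $\rho$ | zeros $\tau_j$ of $\rho$ |
|---|---|---|---|---|
| paired | $m/2+1$ | $1$ | $(2\sin(\tau/2))^m$ | $2\pi j$ |
| standard | $m+1$ | $\sin\tau$ | $\cos^m\tau$ | $\pi/2+\pi j$ |

Indeed, real functionals produce all complex combinations of $e^{i\tau},\dots,e^{iN\tau}$ in the paired scheme, and all real combinations in the standard scheme. In both cases $\rho\ge0$, $\rho(\tau_j+t)\sim t^m$ as $t\to0$, and $\chi(\tau_j)=\pm1$. With $\theta=f(z)+\nu\tau$, solutions satisfy

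$$X'=\cos\theta,\qquad Y'=\chi\sin\theta,\qquad\Sigma'=\rho\cos\theta .$$

Let $F_0(x)=\Sigma(x)^2+\sqrt{1+|x|^2}$. Fix one tuning and put $f_0(z)=kF_0(az)$. Choose a large integer $K$, and take $b,D,\varsigma,s_1$ from Lemma 3 below.

**2) One passage.** Suppose the solution is at $z_j$ at time $\tau_j$, and write $X_j=X(z_j)$, and so on. Put

$$\lambda_j=2ka^2\Sigma_j,\qquad w=w_j=\lambda_j^{-1/(m+1)} .$$

Assume that $\lambda_j$ is large and that $\theta(\tau_j)$ is within $\sqrt w$ of $\pi/2+2\pi\mathbb Z$. All $o(\cdot)$ terms refer to $\lambda_j\to\infty$, uniformly in $j$ and $z_j$. Define

$$\zeta=\frac{X-X_j+i\chi(\tau_j)(Y-Y_j)}{w},\qquad b_j(z)=b(\zeta)\,\vartheta(z-z_j),$$

where $\vartheta$ is a smooth cutoff supported in the unit ball and equal to $1$ near $0$.

Run the system with $f=f_0+b_j$ on $[\tau_j,\tau_{j+1}]$. Then

$$\theta'=\lambda_j\rho\cos\theta+\frac{d}{d\tau}b_j(z)+O(1).$$

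In the time $s=(\tau-\tau_j)/w$, the equations for $(\zeta,\theta)$ converge to (17). Hence the solution converges to that of Lemma 3 on each bounded interval $0\le s\le S$, with $\theta$ taken modulo a fixed multiple of $2\pi$.

Take $S>s_1$ large and put $\sigma=\tau_j+wS$. Let $u$ be the distance from $\theta$ to $\pi/2+2\pi\mathbb Z$. After time $\sigma$, as long as $\operatorname{Re}\zeta\ge D$ and $u\le1$, we have $u'\le-\frac12\lambda_j\rho u+O(1)$. The integral of $\rho$ over any interval of length $t\le2\pi$ is at least $2c_2t^{m+1}$, for some $c_2>0$. Therefore

$$u(\tau)\le u(\sigma)e^{-c_2((\tau-\sigma)/w)^{m+1}}+O(w)\int_0^{2\pi/w}\exp\Big(-\frac{\lambda_j}2\int_{\tau-wv}^\tau\rho\Big)dv .$$

The last integrand is at most $e^{-c_2v^{m+1}}$, and it tends to zero when $\rho(\tau)>0$ and $v>0$. Dominated convergence gives

$$\int_\sigma^{\tau_{j+1}}u\,d\tau\le w\big(O(u(\sigma))+o(1)\big),\qquad u(\tau_{j+1})=O(w). \tag{14}$$

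Since $|X'|\le u$, both provisos persist when $S$ is large. As $S$ is arbitrary, $\operatorname{Re}\zeta$ follows the model solution up to $o(1)$ on the whole interval. We conclude that

$$X_{j+1}-X_j=(D+2\varsigma+o(1))w_j,\qquad\Delta\theta=2\pi K+o(1). \tag{15}$$

The bump vanishes at both endpoints. The increments of $\nu\tau$ and of the square-root term in $f_0$ are bounded independently of $K$. So, for large $K$,

$$\pi K\le ka^2(\Sigma_{j+1}^2-\Sigma_j^2)\le3\pi K. \tag{16}$$

Thus $\lambda_{j+1}>\lambda_j$ and $w_{j+1}/w_j=1+o(1)$. By (14), the assumptions of this step hold again at $\tau_{j+1}$.

Start with $X_0=0$ and with $\Sigma_0$ large, chosen so that $\theta(\tau_0)\in\pi/2+2\pi\mathbb Z$. Induction gives a path with $\Sigma_j\to\infty$.

**3) The bumps do not interfere.** The support of $b_j$ lies in the slab

$$X_j-\varsigma w_j<X<X_j+Dw_j .$$

By (15), these slabs are disjoint. On $[\tau_j,\tau_{j+1}]$ we have $X_j-o(w)\le X\le X_{j+1}+o(w)$. The only other slab that is met is therefore number $j+1$, and it is met only after time $\tau_j+ws_1$.

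From that time on $\sin\theta>0$, and we claim that $\chi(\tau_{j+1})(Y_{j+1}-Y(\tau))\ge0$. This is immediate in the paired scheme. In the standard scheme, the expression equals

$$\int_\tau^{\tau_{j+1}}\cos(\tau_{j+1}-t)\sin\theta(t)\,dt .$$

On the second half of $[\tau_j,\tau_{j+1}]$ the integrand is nonnegative. For $\tau$ in the first half, the integral is at least $\sin(\tau-\tau_j)-o(w)>0$, because $1-\sin\theta=O(w^2)$ on the second half.

Since $b$ is supported in $\operatorname{Im}\zeta>0$, the claim shows that $b_{j+1}$ vanishes along this part of the path. The whole path thus solves (5) for $f=f_0+\sum_jb_j$, and the sum is locally finite.

On the support of $b_j$, the norm $|\nabla f_0|$ is comparable to $\lambda_j$, whereas

$$b_j=O(1),\qquad|\nabla b_j|=O(\lambda_j^{1/(m+1)}),\qquad\|\nabla^2b_j\|=O(\lambda_j^{2/(m+1)}).$$

For large $\Sigma_0$ we obtain (12), and (9) with $L=1+\sup\|\nabla^2F_0\|$.

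**4) Countably many tunings.** Put $\alpha=2-1/(m+1)$. By (15), (16) and $1\le D+2\varsigma\le2$, the difference $\Sigma_j^\alpha-\Sigma_0^\alpha$ is comparable to $KX_j$, with constants independent of $K$. In the original coordinates, the path and its bumps therefore lie in a region

$$A\le\frac{|\Sigma(x)|^\alpha}{1+|X(x)|}\le B .$$

Here $B<\infty$, and $A$ can be made arbitrarily large by choosing first $K$ and then $\Sigma_0$ large.

Treat the tunings in turn, with disjoint intervals $[A,B]$ tending to infinity, and add all the bumps $k^{-1}b_j(x/a)$ to $F_0$. The sum is locally finite, and no path meets a bump made for another tuning. ∎

### 6.5 Auxiliary Lemmas

For $\kappa=1$ and $\tilde h=0$, equation (13) is a form of the bicycle equation [17]. We need a bound that is uniform near the zeros of $q$.

**Lemma 1.** Fix $T>0$, $\delta_0<\pi/(2N)$, positive upper and lower bounds for $\kappa$, and a compact set of nonzero coefficient vectors for $q$. There are $\Lambda,\eta>0$ with the following property. Let $\lambda\ge\Lambda$ and $|\tilde h|\le\delta_0$, and let $R$ be any function on $[0,T]$ whose supremum norm and Lipschitz constant are at most $\eta\lambda^{2/N}$. Then the solutions of the differential equation in (13) satisfy

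$$\phi(\tau)-\phi(0)\le10\pi N-\nu_1\tau\qquad(0\le\tau\le T).$$

*Proof.* Suppose the bound fails at times $\hat\tau$ along a sequence with $\lambda\to\infty$ and $0<\eta\to0$. We suppress the index and pass to subsequences freely. Then $q\to q_\infty\not\equiv0$ and $\hat\tau\to\tau_\infty$. Extend $R$ by constants to $\mathbb R$ and put $Q=\lambda q+R$, so that $Q/\lambda\to q_\infty$ uniformly.

Fix $\epsilon\in(0,1/10)$ with $\delta_1:=\delta_0+4\epsilon<\pi/(2N)$. Surround the zeros of $q_\infty$ in $[0,\tau_\infty]$ by disjoint closed intervals of small radius $\sigma$, called *windows*. A window contains $0$ or $\tau_\infty$ only if that point is its center. The remaining intervals are called *regular*.

**1) Approximation by a polynomial.** Let a window $I$ have center $t$, a zero of order $m\le N-1$. Put

$$\alpha=q_\infty^{(m)}(t),\qquad P_\infty(\tau)=\alpha(\tau-t)^m/m! .$$

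Take $\sigma$ so small that $3\nu_1\sigma\le\pi$, and that on the complex disc of radius $\sigma$ about $t$,

$$|q_\infty^{(m)}-\alpha|\le\epsilon|\alpha|/2,\qquad|q_\infty/P_\infty-1|\le\epsilon .$$

Let $w=\lambda^{-1/(m+1)}$. The Lipschitz constant of $R$ is at most $\eta w^{-2}$. Mollifying $R$ at scale $w$ gives $R_w$ with $|R-R_w|\le\eta/w$ and $R_w^{(m)}=O(\eta\lambda)$.

Apply Lemma 2 to $\lambda q+R_w$, whose $m$-th derivative is within $\epsilon\lambda|\alpha|$ of $\lambda\alpha$. Add a constant of modulus at most $\eta/w$ to the resulting polynomial to remove its real zeros. We obtain $P$, of degree $m$ and with leading coefficient $\lambda\alpha/m!$, such that

$$|Q-P|\le\epsilon|P|+3\eta/w\quad\text{on }I .$$

It follows that $P/\lambda$ is bounded, and that each of its limits has modulus at most $|q_\infty|/(1-\epsilon)$ on $I$. Hence $P/\lambda\to P_\infty$, and all roots of $P$ tend to $t$.

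Let $m^+$ of these roots lie in the upper half-plane. Each of them contributes an increasing term to $\arg P$, and each of the others a decreasing term. Thus

$$\int_I\max\{(\arg P)',0\}\le\pi m^+,\qquad\Delta_I\arg P=2\pi m^+-\pi m+o(1).$$

Let $\mathcal E=\{\tau\in I:\epsilon|P|<3\eta/w\}$. Outside $\mathcal E$ we have $|Q/P-1|\le2\epsilon$. Each point of $\mathcal E$ lies within $O(\eta^{1/m}w)$ of a root, and $|Q|=O(\eta/w)$ there. Therefore $\int_{\mathcal E}|Q|\to0$.

**2) Counting slips.** Define a continuous reference phase $\Psi$ as follows. On each window it is an argument of $P$. On each regular interval it is an argument of $q_\infty$ plus an affine correction, of modulus at most $2\epsilon$, that matches the adjacent windows. Outside the sets $\mathcal E$, it differs from $\arg Q$ by at most $3\epsilon$ modulo $2\pi$.

Put $\theta=\phi+\Psi$, and call the intervals

$$[\pi/2+\delta_1,\ 3\pi/2-\delta_1]+2\pi j,\qquad j\in\mathbb Z,$$

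*barriers*. When $\theta$ is in a barrier and $\tau\notin\mathcal E$,

$$\theta'\le\Psi'-\kappa|Q|\sin\epsilon .$$

On a regular interval, the right-hand side tends to $-\infty$ uniformly. So if $\theta$ starts at or below the top of a barrier, it stays so, and it is at or below the bottom before the next window begins.

On a window, multiply the equation for $\theta$ by the indicator of the barriers and integrate. The total barrier length that $\theta$ passes upward is at most $\pi m^++o(1)$. Since $m^++1\le N$,

$$(m^++1)(\pi-2\delta_1)>\pi m^+ .$$

Hence $\theta$ passes at most $m^+$ complete barriers. In particular, on any subinterval of a window, $\Delta\theta\le(2N+1)\pi$ and $|\Delta\Psi|\le(N-1)\pi$, so that $\Delta\phi\le3\pi N$.

**3) Summation.** If $\tau_\infty=0$, then $[0,\hat\tau]$ lies in one window or one regular interval, and step 2 already gives a contradiction. Otherwise, remove from $[0,\hat\tau]$ the windows centered at $0$ and $\tau_\infty$, if there are any, and call the rest $[A,B]$. Summing over the windows in $[A,B]$, step 2 gives

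$$\Delta\theta\le2\pi+2\pi\sum m^+ .$$

Let $\Gamma$ replace these windows by upper semicircles. Along each semicircle, $\arg P_\infty$ changes by $-\pi m$. The small differences between $\arg P_\infty$ and $\arg q_\infty$ telescope with the affine corrections. Thus

$$\Delta\Psi\ge\Delta_\Gamma\arg q_\infty+2\pi\sum m^+-\pi .$$

The sums cancel in $\Delta\phi=\Delta\theta-\Delta\Psi$. By (3), the increment of $\phi$ over $[A,B]$ is at most $(2N+3)\pi-\nu_1(B-A)$. The removed pieces add at most $6\pi N$, and their total length is at most $3\sigma$. Therefore

$$\phi(\hat\tau)-\phi(0)\le(8N+4)\pi-\nu_1\hat\tau\le10\pi N-\nu_1\hat\tau,$$

a contradiction. ∎

The next lemma is a finite-smoothness relative of the Weierstrass preparation theorem.

**Lemma 2.** Let $I$ be a compact interval, $m\ge1$, and $Z\in C^m(I;\mathbb C)$ with $|Z^{(m)}-\alpha|\le\epsilon|\alpha|$ for some $\alpha\ne0$. There is a polynomial $P$ of degree $m$, with leading coefficient $\alpha/m!$, such that $|Z-P|\le\epsilon|P|$ on $I$.

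*Proof.* For nodes $t_1\le\dots\le t_m$ in $I$, let $P$ be the Hermite interpolant of $Z$ of degree less than $m$, plus $\frac\alpha{m!}\prod_j(\tau-t_j)$. The Hermite–Genocchi formula [18] expresses a divided difference of order $j$ as an average of $Z^{(j)}/j!$. Hence $P$ depends continuously on the nodes, and

$$|Z(\tau)-P(\tau)|\le\epsilon\frac{|\alpha|}{m!}\prod_j|\tau-t_j| .$$

Project each root of $P$ to its nearest point in $I$, and sort the results. This defines a continuous self-map of the compact convex set of ordered nodes, and Brouwer's theorem gives a fixed point. Projection onto $I$ does not increase the distance to any $\tau\in I$. At the fixed point, the right-hand side above is therefore at most $\epsilon|P(\tau)|$. ∎

**Lemma 3.** Let $m\ge2$, and identify $\mathbb C$ with $\mathbb R^2$. For every sufficiently large integer $K$, there are $s_1,\varsigma>0$, a number $D\ge1$ with $D+2\varsigma\le2$, and a smooth real function $b$ with compact support in $\{-\varsigma<\operatorname{Re}\zeta<D,\ \operatorname{Im}\zeta>0\}$, such that the solution of

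$$\zeta'=e^{i\theta},\qquad\theta'=s^m\cos\theta+\nabla b(\zeta)\cdot\zeta',\qquad\zeta(0)=0,\quad\theta(0)=\pi/2 \tag{17}$$

has the following properties.

- On $[0,s_1]$, one has $0\le\operatorname{Re}\zeta\le D$.
- On $[s_1,\infty)$, $\operatorname{Re}\zeta$ increases from $D$ to the limit $D+2\varsigma$.
- On $[s_1,\infty)$, $\theta-2\pi K$ lies in $[\pi/4,\pi/2)$ and tends to $\pi/2$.

*Proof.* We first draw a smooth unit-speed curve $\zeta$ with tangent angle $\theta$, and put

$$H(s)=\theta(s)-\frac\pi2-\int_0^s\sigma^m\cos\theta(\sigma)\,d\sigma .$$

The curve solves (17) if $b(\zeta(s))=H(s)$. We must therefore give $H$ compact support and equal values at self-intersections. Note that $H$ is constant on vertical segments.

**1) Start.** Go up the imaginary axis, move to the line $\operatorname{Re}\zeta=1$ while still rising, and follow that line until a late time. This leaves $H$ at a fixed value.

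**2) Curls.** Fix a smooth arc from $0$ to $i$ in $\{\operatorname{Re}\le0\}$, whose interior lies in $0<\operatorname{Im}<1$. It begins and ends with upward vertical segments, turns by $2\pi$ in total, and has exactly one double point, which is transversal. Its loop turns by $3\pi/2$ and lies to the left of the double point.

Let $A_0$ be the arclength integral, over the whole arc, of the distance to the imaginary axis. Let $A_1$ be the integral, over the loop, of the horizontal distance to the double point. We require $A_0<\frac54A_1$.

To obtain such an arc, take a small square with a horizontal diagonal and with its right vertex just left of $i/2$. Extend the two sides at that vertex to the axis, traverse the square counterclockwise, and round the corners. The ratio $A_0/A_1$ tends to $1$ as the vertex approaches the axis.

Insert a copy of this arc, scaled by $\epsilon$, at time $s$. Integrating by parts, $H$ takes equal values at the double point $\zeta_*$ exactly when

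$$\frac{3\pi}2=\int_{\text{loop}}m\sigma^{m-1}\operatorname{Re}(\zeta_*-\zeta)\,d\sigma .$$

The right-hand side is continuous in $\epsilon$, tends to $0$ with $\epsilon$, and is at least $ms^{m-1}\epsilon^2A_1$. So there is a solution with $ms^{m-1}\epsilon^2A_1\le3\pi/2$.

For large $s$, this $\epsilon$ is small and the curl stays in $\operatorname{Re}\zeta>0$. Over the whole curl,

$$\Delta H\ge2\pi-m(s+O(\epsilon))^{m-1}\epsilon^2A_0\ge\frac\pi8 .$$

Stack $K$ such curls, one above another. For large $K$, they leave $H$ at a value $H_0>0$, with $\theta=\pi/2+2\pi K$.

**3) Exit.** Continue vertically until $s^m\ge\max\{2,H_0\}$. Then let $H$ decrease smoothly to $0$, with $-1\le H'\le0$, and remain there. Define $\theta$ on this part by $\theta'=s^m\cos\theta+H'$.

The angle $\theta-2\pi K$ stays in $[\pi/4,\pi/2]$. It is strictly below $\pi/2$ once $H$ has decreased, and it tends to $\pi/2$. So the curve rises and moves to the right, with no further self-intersections. On this part $\int\sigma^m\cos\theta\,d\sigma=H_0$, so the horizontal displacement is at most $1$.

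Choose $s_1$ beyond the support of $H$. Put $D=\operatorname{Re}\zeta(s_1)$ and $D+2\varsigma=\lim_{s\to\infty}\operatorname{Re}\zeta$.

**4) Extension.** Near a simple point of the curve, $H$ extends to a smooth function on the plane. Near a double point, take coordinates $(v_1,v_2)$ in which the two branches are the axes. If $H_1,H_2$ are the values on the branches, use $H_1(v_1)+H_2(v_2)-H_1(0)$. Join these extensions by a partition of unity. Finally, multiply by a cutoff that equals $1$ on $\zeta(\operatorname{supp}H)$ and is supported in the required open set. The result is $b$. ∎
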